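\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newcommand{\mc}{\mathcal}
\newcommand{\ms}{\mathsf}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Many-Broadcast Channels with Layered Secrecy: Capacity with $n^{1/2-o(1)}$ Users in the Regular Degraded Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A degraded many-broadcast channel can serve a number of users $k_n$ proportional to the blocklength $n$ if groups of users decode a common codeword. This paper asks how many users can be served when every message must be kept secret from all weaker receivers. The channels are Gaussian or have fixed finite alphabets, and they are regular: their quality changes in steps of order $1/k_n$ from user to user. Time division cannot serve all users once $k_n$ is of order $n^{1/3}$, and no code delivers a single bit once $k_n$ is of order $\sqrt n$. The critical exponent is shown to be $1/2$. If $k_n\to\infty$ and $k_n\le\sqrt n\exp(-2\sqrt{\ln n\ln\ln n})$, the formula known for a fixed number of users gives the message length capacity, for all users simultaneously. The code superposes layers cut from a polar transform, whose information densities fluctuate far less than those of memoryless layers.
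\end{abstract}

\section{Introduction}
In many-user information theory, the number of users $k_n$ and the blocklength $n$ tend to infinity together \cite{CCG14,CCG17}. A capacity formula proved for a fixed number of users may or may not survive this limit. For degraded broadcast channels, Chen, Chen and Guo \cite{CCG14} reach $k_n$ proportional to $n$ by grouped superposition coding. Users of similar quality decode one codeword, and each picks its own message out of it.

Grouping hands each message to every member of the group, including members with worse channels than the addressee. A stronger receiver can never be excluded, because it can simulate the addressee. A weaker one can be excluded by wiretap coding \cite{Wyner}, at least when the number of users is fixed. This leads to the question studied here. \emph{If no receiver may learn anything about the messages of stronger receivers, how fast can $k_n$ grow, and how long can the messages be?}

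This requirement is known as layered decoding and secrecy. Its capacity region was found for two messages in \cite{LLPS,EU}, and for any fixed number by Zou, Liang, Lai and Shamai \cite{Zou}, whose work is the closest to this paper. Polar codes for related layered models, again with finitely many receivers, appear in \cite{delOlmo}. We know of no earlier result in which the number of secrecy layers grows with $n$.

We consider Gaussian and finite-alphabet channels with regularly spaced receivers. Neighbors can be told apart only if $k_n=o(\sqrt n)$. Time division, and the usual analysis of superposed wiretap codes, stop much earlier, at $n^{1/3}$. We show that the whole region of \cite{Zou} remains achievable for
\begin{equation}\label{eq:growth}
k_n\le \sqrt n\,\exp\big(-2\sqrt{\ln n\,\ln\ln n}\big).
\end{equation}
The range between \eqref{eq:growth} and $o(\sqrt n)$ is left open. There is also a consequence for the Gaussian setting of \cite{CCG14}, with $\Theta(n)$ users and bounded message lengths. At a cost of $o(n)$ channel uses, each message taken by itself can be hidden from all receivers that are $n^{1/2+o(1)}$ places weaker, and this exponent is optimal.

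Section~\ref{sec:def} sets up the model. Section~\ref{sec:main} states the theorems and works out an example, and Section~\ref{sec:end} closes with open questions. The capacity theorems are proved in the Appendix.

\section{Notations and Definitions}\label{sec:def}
Logarithms are binary unless written $\ln$. We write $k=k_n$, $W^j=(W_1,\dots,W_j)$ and $x^+=\max\{x,0\}$, and $h_b$ is the binary entropy function. Throughout, $k_n\to\infty$. A quantity is \emph{negligible} if it is $O(n^{-c})$ for every $c$. Asymptotic estimates are uniform in all indices, including the user index.

The channel is memoryless and has receivers $0,1,\dots,k$. Receiver $0$ has no message. As in \cite{Zou}, and opposite to \cite{CCG14}, a larger index means a better channel. Only the marginal channels matter below, so we take
\begin{equation*}
X-Y_k-Y_{k-1}-\dots-Y_0
\end{equation*}
to be a Markov chain.

\begin{definition}[Confidential many-broadcast code]
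An $(n,\{L_j\}_{j=1}^k,\epsilon)$ code carries independent uniform messages $W_j$ of $L_j$ bits. It consists of a stochastic encoder $W^k\mapsto X^n$ and decoders $g_j$ such that, for $j=1,\dots,k$,
\begin{align}
P[g_j(Y_j^n)\ne W_j]&\le\epsilon,\label{eq:rel}\\
I(W_j,\dots,W_k;Y_{j-1}^n\,|\,W^{j-1})&\le\epsilon.\label{eq:sec}
\end{align}
\end{definition}

The next definition is that of \cite{CCG14}, applied to these codes.

\begin{definition}[Message length capacity]
A triangular array $L_j(n)$ of nonnegative integers is \emph{achievable} if there are $(n,\{L_j(n)\},\epsilon_n)$ codes with $\epsilon_n\to0$. An array $C_j(n)$ belongs to the \emph{message length capacity} if, for every $\delta\in(0,1)$, the array $\lfloor(1-\delta)C_j(n)\rfloor$ is achievable and $\lceil(1+\delta)C_j(n)\rceil$ is not.
\end{definition}

\begin{definition}[Regular channels]
A \emph{regular discrete} channel has $P_{Y_j|X}=P_{j/k}$, where $\{P_t\}_{t\in[0,1]}$ is a fixed family of channels on finite alphabets such that:
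\begin{enumerate}
\item $P_s$ is a degraded version of $P_t$ for $s<t$;
\item each entry $P_t(y|x)$ is either identically zero, or positive and continuously differentiable on $[0,1]$;
\item for the uniform input on some pair of letters, the mutual information across $P_t$ has a positive derivative on $[0,1]$.
\end{enumerate}
A \emph{regular Gaussian} channel has $Y_j=X+\sqrt{s_j}\,Z_j$ with $Z_j\sim\mc N(0,1)$. The variances $s_j=s_{n,j}$ lie in a fixed compact subset of $(0,\infty)$, and $c_1/k\le s_{j-1}-s_j\le c_2/k$ for constants $c_1,c_2>0$. Every codeword has energy at most $n\gamma$, where $\gamma>0$ is fixed.
\end{definition}

Binary erasure and binary symmetric channels are regular if their noise parameter decreases linearly within $(0,1)$ and $(0,1/2)$, respectively. So is the Gaussian example of \cite{CCG14}.

For every regular channel there are constants $K\ge1$ and $c_0>0$ with two properties. First, for all $x$ and $j$,
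\begin{equation}\label{eq:KL}
D(P_{Y_{j-1}|X=x}\,\|\,P_{Y_j|X=x})\le K/k^2\quad\text{nats}.
\end{equation}
This follows from the $\chi^2$ bound in the discrete case and by direct computation in the Gaussian case. Second, some equiprobable binary input satisfies, for all $j$,
\begin{equation}\label{eq:slope}
I(X;Y_j)-I(X;Y_{j-1})\ge c_0/k.
\end{equation}
In the Gaussian case take $X=\pm\sqrt\gamma$ and use the identity \cite{GSV}
\begin{equation}\label{eq:immse}
\frac{d}{ds}I(X;X+\sqrt sZ)=-\frac{\mathrm{mmse}(X|X+\sqrt sZ)}{2s^2}\quad\text{nats}.
\end{equation}

\section{Main Results}\label{sec:main}
We begin with a simple limit on the number of users. By time division we mean any code whose decoders read disjoint, predetermined sets of channel uses.

\begin{theorem}\label{thm:limit}
Let $L_j(n)$ be achievable on a regular channel. If $k_n\ge c\sqrt n$ for some $c>0$, then $L_j(n)=0$ for all $j$ once $n$ is large. If all $L_j(n)\ge1$ and the codes use time division, then $k_n=o(n^{1/3})$.
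\end{theorem}
\begin{IEEEproof}
Suppose that $L_j\ge1$ and that $g_j$ reads $n_j$ channel uses. Applied to $Y_j^n$, it errs with probability at most $\epsilon$. Applied to $Y_{j-1}^n$, it errs with probability at least $1/2-\sqrt\epsilon$, by \eqref{eq:sec} and Pinsker's inequality. Data processing and \eqref{eq:KL} give
\begin{equation}\label{eq:twopoint}
n_jK/k^2\ge(1/2-\sqrt\epsilon)\ln(1/\epsilon)-\ln2.
\end{equation}
The right side diverges as $\epsilon\to0$. Always $n_j\le n$, and under time division $n_j\le n/k$ for some $j$.
\end{IEEEproof}

The usual analysis of superposition coding meets the same cube root. Consider $k$ Gaussian layers of equal power. On layer $j$, receiver $j$ has an advantage of order $n/k^2$ bits over receiver $j-1$. The information density of that layer has standard deviation of order $\sqrt{n/k}$. The advantage dominates only if $k=o(n^{1/3})$. Grouping would reduce the relative fluctuation, but it violates \eqref{eq:sec}.

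Our layers are instead consecutive stretches of the bits of polar transforms of length about $k^2$. All but $kn^{o(1)}$ bits of such a transform are polarized for a given receiver, and polarized bits cause essentially no fluctuation. The difficulty is that different receivers see different unpolarized bits, while all must decode in the same order. We find cuts that leave each layer only its proportional share of the bits that are unpolarized for its own two receivers. With equal shares, the fluctuation of a layer falls from $\sqrt{n/k}$ to at most $n^{o(1)}\sqrt{n/k^2}$, and the advantage is kept.

\subsection{Discrete Memoryless Channels}
Let $U_0$ be constant and $U_k=X$. For a Markov chain $U_1-\dots-U_{k-1}-X$ on finite alphabets, which may depend on $n$, put
\begin{equation}\label{eq:CDM}
C_j(n)=n\big[I(U_j;Y_j|U_{j-1})-I(U_j;Y_{j-1}|U_{j-1})\big].
\end{equation}

\begin{theorem}\label{thm:DM}
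Consider a regular discrete channel.
\begin{enumerate}
\item[(a)] If \eqref{eq:growth} holds, then $\lfloor(1-\delta)C_j(n)\rfloor$ is achievable, with negligible $\epsilon_n$, for every array \eqref{eq:CDM} and every $\delta\in(0,1)$.
\item[(b)] For any $k_n$, every achievable array satisfies $L_j(n)\le(1+o(1))C_j(n)$ for some array \eqref{eq:CDM}.
\end{enumerate}
\end{theorem}

The guarantee in (a) holds for every user, however unevenly the lengths are distributed.

For binary erasure channels with erasure probabilities $\varepsilon_j$, the arrays \eqref{eq:CDM} are the nonnegative ones with $\sum_jC_j(n)/(\varepsilon_{j-1}-\varepsilon_j)\le n$. In the language of secret sharing, $n$ one-bit shares can thus carry $n^{1/2-o(1)}$ secrets that open to random coalitions at distinct thresholds.

\subsection{Gaussian Degraded Many-Broadcast}
A power allocation is a sequence $\gamma=p_0\ge p_1\ge\dots\ge p_k=0$, which may depend on $n$. User $j$ is given power $p_{j-1}-p_j$. Put
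\begin{equation}\label{eq:CG}
\begin{split}
C_j(n)&=n\big[\Gamma_j(p_{j-1})-\Gamma_j(p_j)\big],\\
\Gamma_j(p)&=\frac12\log\frac{1+p/s_j}{1+p/s_{j-1}}.
\end{split}
\end{equation}

\begin{theorem}\label{thm:G}
For a regular Gaussian channel, both parts of Theorem~\ref{thm:DM} hold with \eqref{eq:CG} in place of \eqref{eq:CDM}. Under \eqref{eq:growth}, every array \eqref{eq:CG} belongs to the message length capacity.
\end{theorem}

As an example, take the noise profile of \cite{CCG14}, $s_j=2^{1-j/k}$, with equal powers. If $1-j/k\to\beta$, then
\begin{equation*}
\frac{k^2}{n}\,C_j(n)\to\frac{\gamma\,2^\beta}{2(2^\beta+\beta\gamma)^2}\quad\text{bits}.
\end{equation*}
With $\gamma=1$ and $k_n=\lfloor n^{0.45}\rfloor$, the strongest user asymptotically receives $n^{0.1}/2$ secret bits and the weakest $n^{0.1}/9$. Time division cannot give each of these users even one bit.

When $k_n=\Theta(n)$, Theorem~\ref{thm:limit} excludes secrecy from the next receiver. Theorem~\ref{thm:G} determines, up to a factor $n^{o(1)}$, how many weaker neighbors have to be exempted.

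\begin{corollary}
Consider a regular Gaussian channel with $k_n=\Theta(n)$. Suppose that a bounded array $L_j(n)$ is achievable without the constraint \eqref{eq:sec}. Let $d_n=\lceil\sqrt n\exp(3\sqrt{\ln n\ln\ln n})\rceil$. Then the array can be delivered with vanishing error in $\bar n=n+o(n)$ channel uses so that
\begin{equation*}
\max_{j\ge d_n}I(W_j;Y_{j-d_n}^{\bar n})\to0.
\end{equation*}
With $d_n=O(\sqrt n)$, this is impossible if any user $j\ge d_n$ has $L_j(n)\ge1$.
\end{corollary}
\begin{IEEEproof}
Let $d=\lfloor d_n/2\rfloor$. The receivers $0,d,2d,\dots$ form a regular Gaussian channel that satisfies \eqref{eq:growth} at blocklength $\lceil n/\ln n\rceil$. Use Theorem~\ref{thm:G} with equal powers to give receiver $hd$, $h\ge1$, a key of $\max_jL_j$ bits that is secret from receiver $(h-1)d$. For $j\ge d$, add the first $L_j$ bits $\kappa_j$ of key $\lfloor j/d\rfloor$ to $W_j$ modulo 2. Send the resulting messages with the given code.

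User $j$ recovers its key by degrading its output. Let $Y'$ be the output of receiver $j-d_n$ in the key phase. The other padded messages are independent of $(W_j,\kappa_j,Y')$. Hence the leakage is at most $I(W_j;W_j\oplus\kappa_j,Y')\le I(\kappa_j;Y')$, which vanishes.

The last claim follows as in \eqref{eq:twopoint}, because the divergence between receivers $j-d_n$ and $j$ is $O(\bar nd_n^2/k^2)=O(1)$.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}
On regular degraded channels, layered secrecy lowers the number of users that can be served from order $n$ to $n^{1/2-o(1)}$. In the range \eqref{eq:growth}, the growth of $k_n$ costs nothing to first order. Whether every $k_n=o(\sqrt n)$ can be reached remains open, since our construction loses a logarithmic factor at each stage of the transform. The codes are obtained by random selection, and no efficient decoder is claimed.

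\section*{Appendix: Proofs of Theorems \ref{thm:DM} and \ref{thm:G}}
\subsection{Converse}
The regions are those of \cite[Theorems 1 and 2]{Zou}. We give the standard argument to show that its error terms do not depend on $k$.

If $L_j\ge1$, then Fano's inequality, \eqref{eq:sec} and degradedness give
\begin{align*}
(1-2\epsilon-h_b(\epsilon))L_j&\le I(W_j;Y_j^n|W^{j-1},Y_{j-1}^n)\\
&=\sum_{i=1}^nI(W_j;Y_{j,i}|W^{j-1},Y_j^{i-1},Y_{j-1}^n).
\end{align*}
The same bound is trivial if $L_j=0$. For $j\ge1$, let $U_{j,i}$ consist of $W^j$, $Y_j^{i-1}$ and all $Y_{j',i'}$ with $j'<j$ and $i'\ne i$. Let $U_{0,i}$ be constant. These variables are nested in $j$, and given $X_i$ they are independent of the outputs at time $i$.

Adding the outputs $Y_{j',i'}$ with $j'<j-1$ and $i'\neq i$ to the conditioning does not change the $i$th term. By the chain rule, that term is at most $I(U_{j,i};Y_{j,i}|U_{j-1,i},Y_{j-1,i})$. Adjoin a uniform time index to $U_1,\dots,U_k$ and replace $U_k$ by $X$. This proves Theorem~\ref{thm:DM}(b).

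In the Gaussian case the same steps give \eqref{eq:CDM}, with general alphabets and $\E X^2\le\gamma$. Write it as $n[\Psi_j(U_{j-1})-\Psi_j(U_j)]$, where $\Psi_j(U)=I(X;Y_j|U)-I(X;Y_{j-1}|U)$. Let $1/(\nu_U(s)+s)$ be the conditional Fisher information of $X+\sqrt sZ$ given $U$. Then $0\le\nu_U\le\gamma$, and $\nu_U$ is nondecreasing by the Fisher information inequality \cite{Stam}. De Bruijn's identity gives
\begin{equation*}
\Psi_j(U)=\frac{\log e}{2}\int_{s_j}^{s_{j-1}}\Big(\frac1s-\frac1{\nu_U(s)+s}\Big)ds,
\end{equation*}
and replacing $\nu_U$ by a constant $p$ gives $\Gamma_j(p)$.

Set $p_0=\gamma$ and define $p_j$ by $\Gamma_j(p_j)=\Psi_j(U_j)$. Then $p_j\ge\nu_{U_j}(s_j)$, so $\Psi_{j+1}(U_j)\le\Gamma_{j+1}(p_j)$. Thus \eqref{eq:CDM} is at most \eqref{eq:CG}. Since \eqref{eq:CDM} is nonnegative and $\Gamma_j$ is strictly increasing, $p_j\le p_{j-1}$. Also $p_k=0$. This proves part (b) of Theorem~\ref{thm:G}.

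Finally, suppose that $\lceil(1+\delta)C_j\rceil$ is achievable for an allocation $p$. For large $n$, some allocation $p'$ then has $C_j'\ge(1+\delta/2)C_j$ for all $j$. By induction $p_j'\le p_j$, with strict inequality from the first $j$ with $C_j>0$ onward. This contradicts $p_k'=p_k=0$.

\subsection{Achievability from a Layering}
Put $\ell=\lceil\log n\rceil$. A \emph{layering} consists of independent finite random variables $V_1,\dots,V_k$ and an input sequence that is a function of them. With $\mathbf Y_{j'}$ the output sequence of receiver $j'$, define
\begin{equation*}
\imath_{j'}(V_j)=\log\frac{P(V_j|V^{j-1},\mathbf Y_{j'})}{P(V_j)}.
\end{equation*}
The layering has \emph{margins} $\mu_j\in\mathbb R$ if there are numbers $\rho_j$ for which
\begin{equation*}
P[\imath_{j-1}(V_j)>\rho_j]\quad\text{and}\quad P[\imath_j(V_j)<\rho_j+\mu_j]
\end{equation*}
are negligible. When independent layerings are sent one after the other and their $j$th layers are paired, information densities add. Hence margins add.

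The first lemma is the wiretap argument of \cite{Hayashi}, applied layer by layer.

\begin{lemma}\label{lem:code}
Suppose that $k\le n$ and that a layering of length $n$ has margins $\mu_j$. In the Gaussian case, suppose that it violates the power constraint with negligible probability. Then any integers $0\le L_j\le\mu_j-3\ell^2$ with $L_j=O(n)$ are achievable with negligible $\epsilon_n$.
\end{lemma}

\subsubsection{Codebook generation}
Since $P[\imath\le\rho]\le2^\rho$, we have $\rho_j\ge-1$ for large $n$. Let $M_j'=\lceil2^{\rho_j+\ell^2}\rceil\le2^{\rho_j+\ell^2+1}$. For each $j$ and each value of $W_j$, draw $M_j'$ independent copies of $V_j$.

\subsubsection{Encoding and decoding}
In each layer, the encoder picks one of the $M_j'$ words of the message uniformly. It sends the corresponding input sequence. Receiver $j$ decodes layers $h=1,\dots,j$ in turn. It degrades its output to $\mathbf Y_h$ and looks for the unique index whose word has $\imath_h\ge\rho_h+\mu_h$.

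\subsubsection{Error and leakage analysis}
Averaged over the codebooks, the transmitted words have the law of the layering. With the earlier layers known, the true word fails the test with negligible probability. Each other word passes with probability at most $2^{-\rho_h-\mu_h}$, for a total of at most $2^{1-2\ell^2}$. So the expected error probabilities are negligible.

For secrecy we use soft covering \cite{Hayashi,Cuff}. If a channel input is chosen uniformly among $M'$ independent random codewords, the expected total variation between the output law and the nominal one is at most $P[\imath>\rho]+\frac12\sqrt{2^\rho/M'}$, for every $\rho$.

Fix $j$. Given the codebooks, let $Q_h$ be the law of $(W^k,\mathbf Y_{j-1})$ when layers $1,\dots,h$ come from the codebooks and the others are drawn afresh. For $h\ge j$, the distance between $Q_h$ and $Q_{h-1}$ can only grow if $\mathbf Y_{j-1}$ is replaced by $(V^{h-1},\mathbf Y_{h-1})$. Average over the earlier codebooks and apply soft covering to the channel from $V_h$ to this pair. The expected distance is negligible.

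Now $Q_k$ is the true law, and under $Q_{j-1}$ the messages $W_j,\dots,W_k$ are independent of $(W^{j-1},\mathbf Y_{j-1})$. Replacing words of excessive energy by zero changes all laws negligibly on average. Summing over $j$, we can fix codebooks for which all error probabilities and all these distances are negligible.

It remains to pass to mutual information. If a $b$-bit string $T$ and a variable $O$ are within total variation $\eta\le1/2$ of the law under which $T$ is uniform and independent of $O$, then coupling and Fano's inequality give
\begin{equation}\label{eq:fano}
b-H(T|O)\le\eta b+h_b(\eta).
\end{equation}
This yields \eqref{eq:sec} and proves Lemma~\ref{lem:code}.\hfill$\blacksquare$

\subsection{Construction of the Layers}
A \emph{plan with $m$ levels} consists of the following data, which may depend on $n$:
\begin{itemize}
\item an input $X=\phi(A^m)$, where $A_1,\dots,A_m$ are independent uniform bits;
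\item nonempty intervals of users $\mc J_1,\dots,\mc J_m\subseteq\{1,\dots,k\}$ with $\max\mc J_i\le\min\mc J_{i+1}$;
\item for each $i$, a probability vector $(\alpha_{i,j})_j$ that vanishes outside $\mc J_i$.
\end{itemize}
Put $\Delta_{i,j}=I(A_i;Y_j|A^{i-1})-I(A_i;Y_{j-1}|A^{i-1})\ge0$. The next lemma is the main step. It gives user $j$ the benefit of a fraction $\alpha_{i,j}$ of level $i$, even when a time slot of that size would be too short by \eqref{eq:twopoint}.

\begin{lemma}\label{lem:main}
Assume \eqref{eq:growth} and \eqref{eq:KL}, and fix $m$ and $\tau\in(0,1]$. For every plan with $m$ levels, $\Delta_{i,j}=O(1/k)$, and there is a layering of length at most $\tau n$, with i.i.d.\ input symbols distributed as $X$, that has margins
\begin{equation}\label{eq:margin}
\mu_j=\tau n\sum_{i=1}^m\tilde\alpha_{i,j}\big(\Delta_{i,j}-o(1/k)\big).
\end{equation}
Here each $(\tilde\alpha_{i,j})_j$ is a probability vector on $\mc J_i$ with $\tilde\alpha_{i,j}\ge(1-o(1))\alpha_{i,j}$.
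\end{lemma}

In the proof $n$ is large. Let
\begin{equation*}
N=\big\lceil e^{\sqrt{\ln n\ln\ln n}}\big\rceil,\quad w=2\ell\sqrt N,\quad F=2w+2.
\end{equation*}
Let $B=N^r$ be the largest power of $N$ not exceeding $k^2/(64K)$. A \emph{block} is $B$ channel uses, and a \emph{frame} is $N$ blocks. We use $R=\lfloor\tau n/(NB)\rfloor$ frames. By \eqref{eq:growth}, $R=\Omega(N^3)$. Each channel use has its own independent copy of $A^m$.

We need one concentration bound. The \emph{surprisal} $\zeta=-\log P(A|O)$ of any bit $A$ satisfies $P[\zeta>x]\le2^{1-x}$. A sum of at most $a$ surprisals, however dependent, therefore has sub-exponential norm $O(a)$. If $\Xi_1,\dots,\Xi_T$ are independent sums of this kind and $T\ge\ell^2$, Bernstein's inequality \cite[Theorem 2.8.1]{Versh} gives
\begin{equation}\label{eq:bern}
P\Big[\Big|\sum_{t=1}^T(\Xi_t-\E\Xi_t)\Big|>a\ell\sqrt T\Big]\le2e^{-c\ell^2}
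\end{equation}
with an absolute constant $c>0$. This is negligible.

Steps 1 to 4 concern one level $i$, whose index we mostly suppress.

\subsubsection{The transform}
This step is polarization \cite{Arikan} with large random kernels, as in \cite{FHMV,GRY,WD}, carried out for all receivers at once.

Take the $N$-ary tree of depth $r$. The children of a node $u$ are $uc$, for $c=0,\dots,N-1$, and the leaves are ordered lexicographically. The root holds the $B$ bits $A_i$ of a block. To obtain the string held by $uc$, cut the string of $u$ into consecutive runs of $N$ bits, multiply each run by an invertible binary matrix $\ms G_u$, and keep coordinate $c+1$ of each product. Each leaf holds one bit, and the leaf bits are a bijective image of the root string.

A bit held by a node $u$ at depth $d$ comes from a run of $N^d$ channel uses. Its \emph{observation} at receiver $j$ consists of the following data from that run: the outputs $Y_j$, the bits $A^{i-1}$, and the bits held by all earlier siblings of $u$ and of its ancestors. The pairs of bit and observation from different runs are i.i.d. Let $H_j(u)$ be the entropy of the bit given its observation.

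The observation of $uc$ consists of $N$ observations of $u$ and the first $c$ coordinates of the product. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_cH_j(uc)=NH_j(u).
\end{equation}
The observation of a leaf is equivalent to the outputs, the lower levels and all earlier leaf bits of its block.

We claim that the matrices can be chosen so that, with a negligible $\eta$ and for all $u$, $c$ and $j$,
\begin{equation}\label{eq:polar}
\begin{aligned}
H_j(uc)&\ge1-\eta&&\text{if }c+1\le NH_j(u)-w,\\
H_j(uc)&\le\eta&&\text{if }c\ge NH_j(u)+w.
\end{aligned}
\end{equation}
Proceed from the root down, and draw $\ms G_u$ uniformly among invertible matrices. Its first $b$ rows form a universal hash: two distinct runs collide with probability at most $2^{-b}$. Let $\Sigma$ be the total surprisal of the $N$ bits of a run given their observations. Two standard bounds hold on average over $\ms G_u$, for every $x$.
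\begin{itemize}
\item The run can be recovered from its hash and the observations with error probability at most $P[\Sigma>b-x]+2^{-x}$. This is a union bound over at most $2^{b-x}$ candidates.
\item The hash is within total variation $P[\Sigma<b+x]+2^{-x/2}$ of being uniform and independent of the observations. This is the leftover hash lemma \cite{WH}.
\end{itemize}
By \eqref{eq:bern}, $|\Sigma-NH_j(u)|\le w/2$ except with negligible probability. Take $x=w/2$. The second bound with $b=c+1$, together with \eqref{eq:fano}, gives the first line of \eqref{eq:polar} in expectation. The first bound with $b=c$, together with Fano's inequality, gives the second line. Summing over the $N(k+1)$ pairs $(c,j)$ shows that one matrix serves all of them.

Call $uc$ \emph{central} for $j$ if $NH_j(u)-w-1<c<NH_j(u)+w$. Call a leaf \emph{active} for $j$ if all nodes on its path, other than the root, are central for $j$. By \eqref{eq:chain} and \eqref{eq:polar}, a leaf $v$ that is not active for $j$ satisfies
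\begin{equation}\label{eq:inactive}
\min\{H_j(v),1-H_j(v)\}\le B\eta,
\end{equation}
which is negligible.

\subsubsection{Neighboring receivers}
For a node $u$ at depth $d$,
\begin{equation}\label{eq:lip}
0\le H_{j-1}(u)-H_j(u)\le4\sqrt{KN^d}/k.
\end{equation}
The first inequality follows from degradedness. For the second, let $f=(f_0,f_1)$, where $f_a(o)$ is the square root of the joint density of bit value $a$ and observation $o$. The conditional entropy is $\int\Phi(f)$, with $\Phi(f)=\sum_af_a^2\log(|f|^2/f_a^2)$. Since $\partial\Phi/\partial f_a=2f_a\log(|f|^2/f_a^2)$, we have $|\nabla\Phi|\le4|f|$.

Let $f$ and $f'$ belong to the two receivers. Every point of the segment between them has $L^2$ norm at most 1. By the Cauchy--Schwarz inequality, the entropies differ by at most $4\|f-f'\|_2$. Finally, $\|f-f'\|_2^2$ is at most the divergence in nats, which is at most $N^dK/k^2$ by \eqref{eq:KL} and data processing. This proves \eqref{eq:lip}.

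At the root, \eqref{eq:lip} gives $\Delta_{i,j}=O(1/k)$. At a leaf, its right side is at most $1/2$.

\subsubsection{Positions}
We now assign to each leaf a position that keeps active leaves apart and changes slowly with $j$. For a leaf $v$ put $\pi_j^v(v)=0$. If $uc$ is on the path to $v$, put
\begin{equation}\label{eq:pos}
\pi_j^u(v)=\left[\frac12+\frac{c+\pi_j^{uc}(v)-NH_j(u)}{F}\right]_0^1,
\end{equation}
where the brackets denote clipping to $[0,1]$. Let $\pi_j(v)$ be the value at the root. It has three properties.

(P1) \emph{The position $\pi_j(v)$ is nondecreasing in $v$.} This follows by induction, because $\pi_j^{uc}\in[0,1]$.

(P2) \emph{The positions of the leaves active for $j$ lie in $[0,1-F^{-r}]$ and are at least $F^{-r}$ apart.} Suppose this holds, with $h$ in place of $r$, in the subtrees of height $h$ rooted at the central children of $u$. Then the numbers $c+\pi_j^{uc}(v)$ are at least $F^{-h}$ apart. They lie between $NH_j(u)-F/2$ and $NH_j(u)+F/2-F^{-h}$. No clipping occurs in \eqref{eq:pos}, and the claim follows for height $h+1$.

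(P3) \emph{For all leaves, $|\pi_j(v)-\pi_{j-1}(v)|\le\xi$, where $\xi=\sqrt N/k$.} Clipping is a contraction, so \eqref{eq:lip} bounds the difference by
\begin{equation*}
\sum_{d=0}^{r-1}\frac{4N\sqrt{KN^d}}{kF^{d+1}}\le\frac{4\sqrt{KN}}{k}\sum_{d\ge1}(4\ell)^{-d}\le\xi.
\end{equation*}

\subsubsection{Cuts}
Choose numbers $\lambda_j$, $j\in\mc J$, with sum $N-1$, such that
\begin{equation*}
\lambda_j\ge(1-o(1))N\alpha_{i,j},\qquad\lambda_j\ge N^{3/4}/k,
\end{equation*}
and $\lambda_j\ge1$ at both ends of $\mc J$. This is possible because $N^{3/4}+2=o(N)$. Put $\tilde\alpha_{i,j}=\lambda_j/(N-1)$ and $\Lambda_j=\sum_{j'\in\mc J,\,j'\le j}\lambda_{j'}$. Note that $\xi=o(\lambda_j)$.

Index the leaf bits of a frame by pairs $(b,v)$ in lexicographic order, where $b\in\{0,\dots,N-1\}$ is the block. For a shift $\theta\in[0,1]$ and $\min\mc J\le j<\max\mc J$, let
\begin{equation*}
\mc P_j=\{(b,v):b+\pi_j(v)<\theta+\Lambda_j\}.
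\end{equation*}
Let $\mc P_{\min\mc J-1}$ be empty, and let $\mc P_{\max\mc J}$ contain all pairs. By (P1), these sets are initial segments. By (P3) and $\lambda_j\ge\xi$, they are nested. User $j$ receives the stretch $\mc T_j=\mc P_j\setminus\mc P_{j-1}$.

Let $j'\in\{j-1,j\}$. By (P3), the values of $b+\pi_{j'}(v)$ on $\mc T_j$ lie in an interval of length $\lambda_j+\xi$, or $\lambda_j+\xi+1$ if $j$ is an end of $\mc J$. Either length is at most $3\lambda_j$. By (P2), the number of pairs in $\mc T_j$ whose leaf is active for $j'$ is at most
\begin{equation}\label{eq:count}
3\lambda_jF^r+1\le a_j:=4\lambda_jF^r.
\end{equation}
Here we used $\lambda_jF^r\ge\lambda_j\sqrt B\ge N^{1/4}/(8\sqrt K)\ge1$.

The advantage of user $j$ in the frame is
\begin{equation*}
G_j(\theta)=\sum_{(b,v)\in\mc T_j}\big(H_{j-1}(v)-H_j(v)\big).
\end{equation*}
If $v$ is active for neither receiver, its term is negligible, by \eqref{eq:inactive} and the bound $1/2$ from \eqref{eq:lip}. Hence $0\le G_j(\theta)\le3a_j$.

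Now let $\theta$ be uniform. The pair $(b,v)$ belongs to $\mc T_j$ whenever
\begin{equation*}
\Lambda_{j-1}-\pi_{j-1}(v)\le b-\theta<\Lambda_j-\pi_j(v).
\end{equation*}
This interval has length at least $\lambda_j-\xi$. It lies in $[-1,N-1]$, which is tiled by the ranges of $b-\theta$. So each leaf occurs in $\mc T_j$ at least $\lambda_j-\xi$ times on average. By \eqref{eq:chain},
\begin{equation*}
\E\,G_j(\theta)\ge(\lambda_j-\xi)B\Delta_{i,j}.
\end{equation*}
Draw an independent shift for each frame. By Hoeffding's inequality and a union bound, we can fix shifts $\theta_1,\dots,\theta_R$ such that, for all $j\in\mc J$,
\begin{equation}\label{eq:adv}
\sum_{t=1}^RG_j(\theta_t)\ge R(\lambda_j-\xi)B\Delta_{i,j}-3a_j\ell\sqrt R.
\end{equation}

\subsubsection{Margins}
Let $V_j$ consist of the leaf bits in the stretches of user $j$, over all levels and frames. The $V_j$ are independent and uniform, and they determine an i.i.d.\ input sequence. A user in no $\mc J_i$ has an empty layer and margin $0$.

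Order the bits of a frame by level, then block, then leaf. Since $\max\mc J_i\le\min\mc J_{i+1}$, the layers occupy consecutive stretches of each frame in the order of the users. Different blocks are independent. The chain rule for probabilities therefore gives
\begin{equation*}
\imath_{j'}(V_j)=\sum(1-\zeta),\qquad j'\in\{j-1,j\}.
\end{equation*}
The sum is over the bits of $V_j$, and $\zeta$ is the surprisal of the bit given its observation at receiver $j'$. Its mean is $H_{j'}(v)$.

For a leaf that is not active for $j'$, the quantity $\E|\zeta-\E\zeta|$ is negligible by \eqref{eq:inactive}. If $H_{j'}(v)$ is near $0$, this holds because $\zeta\ge0$. If it is near $1$, it follows from Pinsker's bound $\E|\imath|\le I+O(\sqrt I)$ for an information density $\imath=1-\zeta$ with mean $I$. By Markov's inequality, these leaves together deviate from their mean by at most 1, except with negligible probability.

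For the active leaves, apply \eqref{eq:bern} to the $R$ frames of each level, using \eqref{eq:count}. Restoring the level index, we find that except with negligible probability
\begin{equation*}
|\imath_{j'}(V_j)-\E\,\imath_{j'}(V_j)|\le2\ell\sqrt R\sum_{i:\,j\in\mc J_i}a_{i,j}.
\end{equation*}
The difference of the two means is the sum over levels of the left side of \eqref{eq:adv}. So the layering has margins
\begin{equation*}
\sum_{i:\,j\in\mc J_i}\Big[R(\lambda_{i,j}-\xi)B\Delta_{i,j}-7a_{i,j}\ell\sqrt R\Big].
\end{equation*}
Here $R(\lambda_{i,j}-\xi)B=(1-o(1))\tau n\tilde\alpha_{i,j}$. Moreover $F^r\le(5\ell)^r\sqrt B$, so
\begin{equation*}
\frac{a_{i,j}\ell\sqrt R}{RB\lambda_{i,j}/k}\le\frac{(5\ell)^{r+1}k}{\sqrt{RB}}=O\Big((5\ell)^{r+1}k\sqrt{N/n}\Big).
\end{equation*}
Since $r\le\ln n/\ln N$, we have $(5\ell)^{r+1}\le N^{1+o(1)}$. By \eqref{eq:growth}, $k/\sqrt n=O(N^{-2})$. The last display is thus at most $N^{-1/2+o(1)}$, which tends to zero. This gives \eqref{eq:margin} and proves Lemma~\ref{lem:main}.\hfill$\blacksquare$

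\subsection{Reduction to Finitely Many Levels}
\begin{lemma}\label{lem:approx}
For a regular channel and $\varepsilon>0$, there is an $m$ with the following property. For all large $n$ and every array \eqref{eq:CDM} (discrete case) or \eqref{eq:CG} (Gaussian case), some plan with $m$ levels satisfies
\begin{equation}\label{eq:short}
\sum_{j=1}^k\Big(C_j(n)-n\sum_i\alpha_{i,j}\Delta_{i,j}\Big)^+\le\frac{\varepsilon n}{k}.
\end{equation}
In the Gaussian case, $\E X^2=\gamma$ and $X^2\le m\gamma$.
\end{lemma}

We measure information in nats in this proof.

\subsubsection{Discrete case}
For a chain $U'-U-X$, let $\dot I_t(U|U')$ be the derivative in $t$ of $I(U;Y|U')$, where $Y$ is the output of $P_t$. We claim that
\begin{equation}\label{eq:mod}
|\dot I_t(U|U')-\dot I_s(U|U')|\le\omega(|t-s|)\,I(U;X|U'),
\end{equation}
where $\omega$ is nondecreasing, depends only on the family, and tends to $0$ at $0$.

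Let $\psi_t(p)=\partial_tH(pP_t)$ for an input distribution $p$. It is continuous on the simplex, and $\dot I_t(U|U')=\E\psi_t(P_{X|U'})-\E\psi_t(P_{X|U})$. In the interior, its second derivative in a direction $z$ is
\begin{equation*}
\sum_y\left[\frac{(zP_t)_y^2\,(p\dot P_t)_y}{(pP_t)_y^2}-\frac{2(zP_t)_y(z\dot P_t)_y}{(pP_t)_y}\right].
\end{equation*}
By regularity, $|\dot P_t|=O(P_t)$ entrywise, and $|P_s-P_t|+|\dot P_s-\dot P_t|=o(P_t)$ uniformly as $|s-t|\to0$. Replacing $t$ by $s$ thus changes the display by at most
\begin{equation*}
\omega\sum_y\frac{(|z|P_t)_y^2}{(pP_t)_y}\le\omega\sum_x\frac{z_x^2}{p_x},
\end{equation*}
with $\omega=\omega(|t-s|)$ as claimed. So both functions $\omega H(p)\pm(\psi_t-\psi_s)(p)$ are concave, and Jensen's inequality gives \eqref{eq:mod}.

Divide the users into $E$ classes, where class $e$ has $(e-1)/E<j/k\le e/E$. Let $\bar U_e$ be the auxiliary variable of the last user in class $e$, and let $\bar U_0$ be constant. Put $x_e=\dot I_{e/E}(\bar U_e|\bar U_{e-1})$ and $\omega=\omega(2/E)$. For $k\ge E$, \eqref{eq:mod} and the chain rule give
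\begin{equation}\label{eq:demand}
\sum_{j\in\text{class }e}C_j(n)\le\frac nk\big[x_e+\omega I(\bar U_e;X|\bar U_{e-1})\big].
\end{equation}

The vectors $(x_1,\dots,x_E)$ of all chains form a bounded set. By continuity, those of chains with dyadic probabilities are dense in it. Hence a finite list of dyadic chains approximates every such vector within $\ell_1$ distance $\varepsilon/2$. Take the approximating chain, with vector $(x_e')$. Generate it from $E$ batches of uniform bits, where batch $e$ produces its $e$th variable from the preceding one. After padding, the total number $m$ of bits is the same throughout the list.

For $i$ in batch $e$, let $d_i$ be the minimum of $\Delta_{i,j}$ over class $e$. Again by \eqref{eq:mod},
\begin{equation}\label{eq:supply}
\sum_{i\in\text{batch }e}nd_i\ge\frac nk\Big[x_e'-\omega\sum_{i\in\text{batch }e}I(A_i;X|A^{i-1})\Big].
\end{equation}
Hand out the levels of batch $e$, in order and in fractions, to the users of class $e$, in order. Value a fraction $\alpha$ of level $i$ at $n\alpha d_i$. Move to the next user when the current one has received $C_j(n)$, and let the last user take whatever remains. This defines a plan. By \eqref{eq:demand} and \eqref{eq:supply}, the left side of \eqref{eq:short} is at most $(n/k)(\varepsilon/2+2\omega\ln|\mc X|)$. A large $E$ completes this case.

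\subsubsection{Gaussian case}
Let $S_i=\sqrt{\gamma/m}\sum_{i'\ge i}(-1)^{A_{i'}}$, with variance $q_i=\gamma(m-i+1)/m$, and let $X=S_1$. Let $\alpha_{i,j}$ be the fraction of $[q_{i+1},q_i]$ covered by $[p_j,p_{j-1}]$. With $\mc J_i$ the smallest interval that supports these weights, this is a plan.

Put $Y=S_i+\sqrt sZ$ and $e_i(s)=\mathrm{mmse}(S_i|Y)$. Then $e_i-e_{i+1}=\E\,T^2$, where $T=\E[S_i|Y,A_i]-\E[S_i|Y]$. The signs in $S_i$ are exchangeable, so
\begin{align*}
\E[T(-1)^{A_i}]&=\E\big[(S_i-\E[S_i|Y])(-1)^{A_i}\big]\\
&=\sqrt{\gamma/m}\;e_i(s)/q_i.
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:immse},
\begin{equation*}
\Delta_{i,j}\ge\frac{\gamma}{2m}\int_{s_j}^{s_{j-1}}\Big(\frac{e_i(s)}{q_is}\Big)^2ds,
\end{equation*}
whereas
\begin{equation*}
C_j(n)=\frac n2\int_{s_j}^{s_{j-1}}\!\int_{p_j}^{p_{j-1}}\frac{dp\,ds}{(p+s)^2}.
\end{equation*}
The MMSE in Gaussian noise is weakly continuous in the input law \cite{WV}. Fix $q>0$ and let $m\to\infty$. By the central limit theorem and compactness, $e_i(s)/(q_is)-1/(q_i+s)\to0$ uniformly over $q_i\ge q$ and over the range of $s$. Since $s_{j-1}-s_j\le c_2/k$, the left side of \eqref{eq:short} is at most $(n/k)(O(q)+o_m(1))$. Choosing $q$ small and then $m$ large proves Lemma~\ref{lem:approx}.\hfill$\blacksquare$

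\subsection{Completion of the Achievability Proof}
Fix $\delta\in(0,1)$ and put $\varepsilon=\delta c_0/7$. Apply Lemma~\ref{lem:main} with $\tau=1-\delta$ to the plan of Lemma~\ref{lem:approx}, and call the margins $\mu_j'$. Some users may still fall short. Define
\begin{equation*}
y_j=\big((1-\delta)C_j(n)-\mu_j'\big)^++\varepsilon n/k^2.
\end{equation*}
By \eqref{eq:margin}, \eqref{eq:short} and $\Delta_{i,j}=O(1/k)$, we have $\sum_jy_j\le3\varepsilon n/k$ for large $n$.

Apply Lemma~\ref{lem:main} again, with $\tau=\delta/2$, to the one-level plan that uses the input in \eqref{eq:slope} and weights proportional to $y_j$. Its margins satisfy
\begin{equation*}
\mu_j''\ge(1-o(1))\,\frac{\delta n}{2}\cdot\frac{ky_j}{3\varepsilon n}\cdot\frac{c_0}{k}\ge y_j.
\end{equation*}

Send the two layerings one after the other. Fill the remaining channel uses with a fixed letter, which is zero in the Gaussian case. The combined margins are at least $(1-\delta)C_j(n)+\varepsilon n/k^2$, and $\varepsilon n/k^2\ge3\ell^2$ by \eqref{eq:growth}. In the Gaussian case the symbols are independent and bounded, with mean total energy at most $(1-\delta/2)n\gamma$. By Hoeffding's inequality, the power constraint fails with negligible probability. Lemma~\ref{lem:code} now gives part (a) of both theorems.\hfill$\blacksquare$

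\end{document}
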